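\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of an Error Bound for Distributed Resilient
State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note revisits the error bound of Shinohara, Johansson, and Sandberg
for a distributed estimator of a linear time-invariant system with bounded
noise. In their model, unprotected sensors may be attacked arbitrarily,
whereas communication is reliable and takes place over a connected
undirected graph. The original proof treats the mean error and the
disagreement as two coupled systems. We replace that analysis by one matrix
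identity, which gives a scalar recursion for the norm of the whole error.
The theorem follows at full strength. Moreover, its three conditions are
replaced by a single weaker inequality, and the resulting bound is never
larger. Finally, we exhibit a family of four-agent systems for which this
inequality is also necessary for a guarantee of bounded errors.
\end{abstract}

\begin{IEEEkeywords}
Distributed state estimation, consensus, sensor attacks, error bounds.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{gents} in a networked control system often have to
reconstruct a state that none of them can observe alone. The task becomes
harder when measurements can be falsified, since a well-informed attacker
may imitate normal operation \cite{PDB}. An estimator for this setting
should therefore come with an error bound that does not depend on the
attack.

A common design alternates a local correction with several rounds of
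consensus. For example, the observer in \cite{WLMA} uses repeated averaging
between samples in the absence of attacks, and the filter in \cite{HRSJ}
combines it with a saturated innovation to limit the effect of false data.
Shinohara, Johansson, and Sandberg \cite{SJS} let the operator protect
selected agents and use only their measurements. They characterize the
selections that exclude undetectable attacks \cite[Theorem~1]{SJS}. Their
main performance result \cite[Theorem~2]{SJS} is an explicit asymptotic
bound on the estimation error, valid when the averaged observer is a
contraction and there are enough consensus rounds. That result is our
subject.

\subsection{Motivation and Contribution}
The only earlier proof known to us is the one in \cite{SJS}. It splits the
error into its mean and its disagreement, and bounds the four blocks of the
resulting dynamics and the noise entering each part. It then invokes a
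block stability criterion, passes to a two-dimensional comparison system,
and evaluates a matrix geometric series. We show that the error need not be
split at all. The contributions are the following:
\begin{itemize}
\item We prove \cite[Theorem~2]{SJS} from one matrix identity and one
scalar induction. The only tools are the spectral theorem for the graph
Laplacian and basic properties of norms.
\item For the same model and estimator, the proof needs only the single
condition \eqref{eq:condition}, which is weaker than the conditions of
\cite{SJS}. It gives a bound at every time step, whose limit is at most the
original bound.
\item We give a family of systems on a four-cycle in which bounded noise
can make the error unbounded whenever \eqref{eq:condition} fails.
\end{itemize}

The model, the estimator, and the preliminary computations (Step~1 of
Appendix~\ref{app:main}) come from \cite{SJS}; we repeat them to be
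self-contained. The idea of studying a matrix placed between two mixing
steps comes from the zig-zag product of expander graphs \cite{RVW}; see
\cite{JMRW} for block-diagonal contractions. The closest argument is that
of \cite{RTV}, which uses the decomposition of \cite{RV} to write such a
product as an exactly averaged term plus a remainder. We bound the
remainder by combining sign-changed copies of the matrix, a standard device
in matrix analysis \cite{Bhatia}. Our part is the choice of weights in
\eqref{eq:K} and its application to the estimator.

\subsection{Organization}
Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:index}
recalls when undetectable attacks exist. Section~\ref{sec:estimation}
states the error bound and deduces the theorem of \cite{SJS}.
Section~\ref{sec:example} contains the example, and
Section~\ref{sec:conclusion} closes the note. The two theorems are proved
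in the appendices.

\subsubsection*{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm,
$\otimes$ for the Kronecker product, and $\one_N$ for the all-ones vector
in $\R^N$. A maximum over the empty set is $0$, and $0^0=1$.

\section{Problem Formulation}
\label{sec:problem}

\subsection{System Model}
Let $\V\triangleq\{1,\ldots,N\}$, $N\ge2$, be the set of agents. Their
states $x_i(k)$ are stacked in $x(k)\in\R^n$, which obeys
\begin{equation}
x(k+1)=Ax(k)+Bu(k)+w(k),\quad \|w(k)\|\le\delta_w.
\label{eq:plant}
\end{equation}
In \cite{SJS}, $A$ and $B$ are block diagonal; we do not need this.

\subsection{Observation and Attacker Model}
The agents in a set $\cS\subseteq\V$ are \emph{secure}. Agent $i$ measures
\begin{equation}
y_i(k)=\begin{cases}
C_ix(k)+v_i(k), & i\in\cS,\\
C_ix(k)+v_i(k)+a_i(k), & i\notin\cS.
\end{cases}
\label{eq:output}
\end{equation}
The stacked noise satisfies $\|v(k)\|\le\delta_v$, and the stacked attack
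$a(k)$ is arbitrary. The matrices $C$ and $C_\cS$ stack the $C_i$ over $\V$
and $\cS$, respectively.

\subsection{Communication Model}
Messages travel unaltered over a fixed, connected, undirected graph on
$\V$. The neighbors of agent $i$ form the set $\mathcal N_i$, and the
Laplacian $\cL$ has eigenvalues
$0=\lambda_1<\lambda_2\le\cdots\le\lambda_N$. As in \cite{SJS}, an input
fusion phase supplies every agent with $u(k-1)$ at time $k$.

\subsection{Problem of Interest}
Agent $i$ keeps an estimate $\hat\xi_i(k)\in\R^n$ of $x(k)$, whose $i$th
block is denoted by $\hat x_i(k)$. The goal is to bound
$e_i(k)\triangleq\hat x_i(k)-x_i(k)$ independently of the attack.

\section{Security Index and Measure}
\label{sec:index}
For completeness, we first record \cite[Theorem~1]{SJS}, which guides the
choice of $\cS$. Its proof is the original argument in condensed form, and
the later sections do not depend on it.

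\begin{definition}
Consider two runs of \eqref{eq:plant}--\eqref{eq:output} with the same
input and noise, the first under a nonzero attack sequence $a$ and the
second without attack. The attack is \emph{undetectable} if the outputs
agree at all times for some pair of distinct initial states. The
\emph{security index} is the least number of agents compromised by such an
attack, or $+\infty$ if there is none.
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{SJS}}]
\label{thm:index}
Let $(A,C)$ be observable. The security index equals $+\infty$ exactly when
$(A,C_\cS)$ is observable.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:index}.
\end{IEEEproof}

\section{Distributed Resilient Estimation}
\label{sec:estimation}

\subsection{Resilient Estimator}
The estimator of \cite{SJS} starts from arbitrary $\hat\xi_i(0)$. At each
time $k\ge1$, agent $i$ predicts and corrects:
\begin{align}
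\bar\xi_i(k)&=A\hat\xi_i(k-1)+Bu(k-1),\label{eq:predict}\\
\tilde\xi_i(k)&=\begin{cases}
\bar\xi_i(k)+C_i^\top\big(y_i(k)-C_i\bar\xi_i(k)\big), & i\in\cS,\\
\bar\xi_i(k), & i\notin\cS.
\end{cases}\label{eq:correct}
\end{align}
Starting from $\xi_i=\tilde\xi_i(k)$, the agents then run $L\ge1$
simultaneous rounds of
\begin{equation}
\xi_i\leftarrow\xi_i-\omega\sum_{j\in\mathcal N_i}(\xi_i-\xi_j),
\qquad \omega\triangleq\frac{2}{\lambda_2+\lambda_N},
\label{eq:consensus}
\end{equation}
and the result is $\hat\xi_i(k)$. This $\omega$ is the best constant
averaging weight of \cite{XB}.

\subsection{Performance Analysis}
Let $G_i\triangleq I_n-C_i^\top C_i$ for $i\in\cS$, and $G_i\triangleq I_n$
otherwise. The quantities appearing in \cite{SJS} are
\begin{align*}
F&\triangleq\Big(I_n-\frac1N\sum_{i\in\cS}C_i^\top C_i\Big)A
 =\frac1N\sum_{i\in\V}G_iA,\\
\theta_0&\triangleq\max\Big\{1,\max_{i\in\cS}\|G_i\|\Big\},\qquad
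\nu_0\triangleq\max_{i\in\cS}\|C_i\|,\\
\gamma_\bot&\triangleq\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2},
\qquad D\triangleq\theta_0\sqrt N\,\delta_w+\nu_0\delta_v.
\end{align*}
We abbreviate
\[
f\triangleq\|F\|,\qquad b\triangleq\theta_0\|A\|,\qquad
g\triangleq\gamma_\bot^L\in[0,1).
\]
Let $E(k)\in\R^{nN}$ stack the errors $\hat\xi_i(k)-x(k)$, $i\in\V$.

\begin{theorem}
\label{thm:main}
Consider the estimator \eqref{eq:predict}--\eqref{eq:consensus} for the
model of Section~\ref{sec:problem}. If
\begin{equation}
\kappa\triangleq f+gb^2<1,
\label{eq:condition}
\end{equation}
then, for every attack and every $k\ge0$,
\begin{equation}
\|E(k)\|\le\frac{(1+gb)D}{1-\kappa}+\kappa^{\lfloor k/2\rfloor}m,
\label{eq:bound}
\end{equation}
where $m\triangleq\max\{\|E(0)\|,\|E(1)\|\}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The two terms of $\kappa$ have a direct meaning. With exact averaging, the
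noise-free error would contract by the factor $f$. The term $gb^2$ accounts
for an error that passes through a local update, survives the consensus
rounds, and passes through a second local update.

The theorem of Shinohara, Johansson, and Sandberg is now immediate.

\begin{corollary}[{\cite[Theorem~2]{SJS}}]
\label{cor:SJS}
For the same model and estimator, suppose that
\begin{equation}
gb<1,\quad f<1,\quad \zeta\triangleq(1-gb)(1-f)-gb^2>0.
\label{eq:old}
\end{equation}
Then, for every $i\in\V$,
\begin{equation}
\limsup_{k\to\infty}\|e_i(k)\|\le\frac{D\big(1+g(1-f+b)\big)}{\zeta}.
\label{eq:oldbound}
\end{equation}
\end{corollary}
\begin{IEEEproof}
Since $f<1$, we have $1-\kappa=\zeta+gb(1-f)\ge\zeta>0$ and
$1+gb\le1+g(1-f+b)$. As $e_i(k)$ is a subvector of $E(k)$, it remains to
let $k\to\infty$ in \eqref{eq:bound}.
\end{IEEEproof}

\begin{remark}
In \cite{SJS}, the condition $gb<1$ is written as
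$L>\ln(\theta_0\|A\|)/\ln\gamma_\bot^{-1}$, and $(A,C_\cS)$ is also assumed
observable. Neither assumption was used above.
\end{remark}

\section{Numerical Example with Four Agents}
\label{sec:example}
This section compares \eqref{eq:condition} with \eqref{eq:old} on systems
whose error can be computed exactly.

\subsection{Cycle Model}
Place four agents with scalar states on the cycle $1$--$2$--$3$--$4$--$1$.
Let $A=bI_4$ with $b>0$, $\cS=\{1,2\}$, and $C_1=C_2=\sqrt2\,I_4$. Then
$(A,C_\cS)$ is observable and $G_i=s_iI_4$ with
$s\triangleq(-1,-1,1,1)^\top$. Hence $\theta_0=1$ and $f=0$. The Laplacian
has eigenvalues $0,2,2,4$, so $\omega=1/3$ and $g=3^{-L}$.

\subsection{Estimation Performance}
Take $E(0)=0$, $v(k)=0$, and a constant process noise $w\ne0$.
Multiplication by $\mathrm{diag}(s)$ exchanges $\one_4$ and $s$. Since
$\cL s=2s$, the consensus rounds fix $\one_4$ and multiply $s$ by $g$. The
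error dynamics \eqref{eq:dynamics} therefore give
$E(k)=\one_4\otimes p(k)+s\otimes q(k)$, where
\[
p(k+1)=b\,q(k),\qquad q(k+1)=g\big(b\,p(k)-w\big).
\]
It follows that
\[
p(2j)=-gb\,w\sum_{t=0}^{j-1}(gb^2)^t.
\]
As $\one_4$ and $s$ are orthogonal, $E(k)$ is unbounded when $gb^2\ge1$.
For this family, \eqref{eq:condition} is thus necessary and sufficient for
the error to stay bounded under all bounded noise. In particular, the
coefficient of $gb^2$ in \eqref{eq:condition} cannot be replaced by a
smaller constant.

For $L=1$, condition \eqref{eq:condition} gives the exact range
$b<\sqrt3\approx1.73$, whereas \eqref{eq:old} requires
$b<(\sqrt{13}-1)/2\approx1.30$. At $b=1.2$, the limit of \eqref{eq:bound}
is $35D/13\approx2.7D$, and \eqref{eq:oldbound} gives $130D/9\approx14.4D$.

\section{Conclusion and Future Work}
\label{sec:conclusion}
We derived the error bound of \cite{SJS} from a single scalar recursion,
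under a weaker condition and with a constant that is no larger. The
condition is exact for the family of Section~\ref{sec:example}, but we do
not claim that it is necessary for a general system. A natural next step is
to determine the best condition and the best noise gain in terms of $f$,
$g$, and $b$ when $f>0$.

\appendices

\section{Proof of Theorem~\ref{thm:index}}
\label{app:index}
Let $\eta\ne0$ be the difference of the two initial states. By linearity,
the outputs of agent $i$ differ by $C_iA^k\eta$ if $i\in\cS$, and by
$C_iA^k\eta+a_i(k)$ otherwise. If all these differences vanish, then
$C_\cS A^k\eta=0$ for all $k$, so $(A,C_\cS)$ is unobservable. Conversely,
if some $\eta\ne0$ satisfies $C_\cS A^k\eta=0$ for all $k$, then
$a(k)=-CA^k\eta$ makes all the differences vanish. This sequence is nonzero
because $(A,C)$ is observable.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}
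\label{app:main}

\emph{Step 1: Error dynamics.}
Define
\begin{gather*}
T\triangleq\mathrm{blkdiag}(G_1A,\ldots,G_NA),\\
W\triangleq(I_N-\omega\cL)^L\otimes I_n,\qquad
J\triangleq\tfrac1N\one_N\one_N^\top\otimes I_n,
\end{gather*}
and let $z(k)$ stack the errors $\tilde\xi_i(k)-x(k)$ before consensus.
Since $\cL\one_N=0$, equations \eqref{eq:plant}--\eqref{eq:consensus} give,
for $k\ge0$,
\begin{equation}
z(k+1)=TE(k)+d(k),\quad E(k+1)=Wz(k+1).
\label{eq:dynamics}
\end{equation}
Here the $i$th block of $d(k)$ is $-G_iw(k)$, plus $C_i^\top v_i(k+1)$ if
$i\in\cS$; the attack does not appear. Also,
$JTJ=\frac1N\one_N\one_N^\top\otimes F$. Therefore
\begin{equation}
\|T\|\le b,\qquad \|JTJ\|=f,\qquad \|d(k)\|\le D.
\label{eq:norms}
\end{equation}

The symmetric matrix $W$ is the identity on the range of the orthogonal
projection $J$. On $\ker J$, its eigenvalues are
$(1-\omega\lambda_j)^L\in[-g,g]$, $j\ge2$. Thus $W=J+gQ$, where $JQ=QJ=0$
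and $\|Q\|\le1$ (take $Q=0$ if $g=0$). Because $J$ and $Q$ act on
orthogonal subspaces,
\begin{equation}
JW=J,\qquad \|W\|\le1,\qquad \|J\pm Q\|\le1.
\label{eq:mixing}
\end{equation}

\emph{Step 2: The identity.}
Set
\begin{align}
K\triangleq{}&\frac{1+g}{2}(J+Q)T(J+Q)\nonumber\\
&-\frac{1-g}{2}(J-Q)T(J-Q).
\label{eq:K}
\end{align}
The absolute values of the two weights sum to one, so $\|K\|\le b$.
Expanding gives $K=gJTJ+JTQ+QTJ+gQTQ$, and hence
\begin{equation}
WTW=(1-g^2)JTJ+gK.
\label{eq:identity}
\end{equation}

\emph{Step 3: The scalar recursion.}
Let $k\ge1$. Then $E(k)=Wz(k)$, so $Jz(k)=JE(k)$. By \eqref{eq:dynamics}
and \eqref{eq:identity},
\begin{align*}
E(k+1)&=WTWz(k)+Wd(k)\\
&=(1-g^2)JTJE(k)+gKz(k)+Wd(k).
\end{align*}
Since $\|z(k)\|\le b\|E(k-1)\|+D$, taking norms and using \eqref{eq:norms}
and \eqref{eq:mixing} yields
\[
\|E(k+1)\|\le f\|E(k)\|+gb^2\|E(k-1)\|+(1+gb)D.
\]
Equivalently, $r(k)\triangleq\|E(k)\|-(1+gb)D/(1-\kappa)$ satisfies
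\[
r(k+1)\le f\,r(k)+gb^2\,r(k-1).
\]
The two coefficients are nonnegative with sum $\kappa<1$, and
$r(0),r(1)\le m$. Induction gives $r(k)\le\kappa^{\lfloor k/2\rfloor}m$ for
all $k\ge0$, which is \eqref{eq:bound}.
\hfill$\blacksquare$

\end{document}
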